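\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\tilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Can Local Training Beat Acceleration on Heterogeneous Data?\\ Yes, and $d\kappa^{1/4}$ Bits per Link Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fifth-generation local training (LT) methods, such as ProxSkip and 5GCS, solve smooth strongly convex problems with condition number $\kappa$ in about $\sqrt\kappa$ communication rounds. So does accelerated gradient descent, which uses no LT. Counting bits in both directions has not separated them either: for arbitrarily heterogeneous data in high dimension $d$, the best published guarantee is $\tO(d\sqrt\kappa)$ bits per link. We determine the optimal cost when the server has a separate link to each of $M\ge\kappa^{5/4}$ clients. A new LT method needs only $\tO(d\kappa^{1/4}+\sqrt\kappa)$ bits per link and $\tO(\sqrt\kappa)$ rounds. In high dimension, every randomized protocol needs $\Omega(d\kappa^{1/4})$ bits, whatever its messages and however its clients use their local gradients. With client sampling and cohorts of size $C\gtrsim\kappa^{5/4}$, the optimal cost is $\tilde\Theta(d(M/C+\kappa^{1/4}))$. No method without LT attains the exponent $1/4$.
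\end{abstract}

\section{Introduction}

In federated learning, a server and $M$ clients cooperate to solve
\begin{equation}\label{eq:main}
\min_{x\in\R^d}\Big[f(x):=\frac1M\sum_{m=1}^M f_m(x)\Big],
\end{equation}
where only client $m$ can access $f_m$. We take each $f_m$ to be $L$-smooth and $\mu$-strongly convex and write $\kappa=L/\mu$. We assume no similarity between clients.

\subsection{Local training and client sampling}

FedAvg \cite{fedavg} popularized local training (LT), in which clients take several optimization steps between messages, and client sampling (CS), in which only a cohort of $C$ clients is active at a time. The theory of LT has been divided into five generations \cite{gen}. The fifth began with ProxSkip \cite{proxskip}, which needs $\tO(\sqrt\kappa)$ rounds on heterogeneous data. Grudzie\'n, Malinovsky and Richt\'arik \cite{5gcs} added CS: their method 5GCS needs $\tO(M/C+\sqrt{M\kappa/C})$ rounds.

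These results show that LT improves on gradient descent. They do not show that it is needed, since accelerated gradient descent and its finite-sum versions \cite{katyusha} have guarantees at least as good. Moreover, $\sqrt\kappa$ rounds are necessary in the standard models, even with exact local minimization \cite{as,ws}.

\subsection{Communication compression}

One can instead try to make rounds cheaper. When only the uplink is counted, compression gives large savings, both without LT \cite{adiana} and with it \cite{tamuna}. When both directions count equally, 2Direction \cite{2dir} and the LT method BiCoLoR \cite{bicolor} cost $\tO(d\sqrt\kappa)$, the same as uncompressed accelerated gradient descent. This is the state of the art reported in \cite{bicolor}.

Those methods broadcast a single downlink message. Sending a different message to each client was proposed in \cite{mcm}. For nonconvex problems this helps under additional structural assumptions \cite{m3,begunov}. Without such assumptions there are negative results for random sparsifiers \cite{m3,tyurin}.

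\subsection{The communication model}

As in \cite{m3,tyurin}, each client has its own link to the server, and the links work in parallel. All parties share randomness and compute with real numbers. In a round, the server sends binary strings to some clients. These clients make adaptive calls to their oracles $x\mapsto(f_m(x),\nabla f_m(x))$ and reply with binary strings. The server produces the final output. The \emph{cost} of a run, in bits per link, is
\[
\sum_{\text{rounds}}\big(1+\text{length of the longest downlink message}+\text{length of the longest uplink message}\big).
\]
This is the communication time on links of unit bandwidth. A protocol \emph{uses no LT} if each client's oracle calls are determined by the random bits and the messages it has received. This class includes the usual accelerated, variance-reduced and compressed gradient methods.

\section{Contributions}

\subsection{The open problem}

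\begin{quote}\em
What is the least communication needed to solve \eqref{eq:main} with many arbitrarily heterogeneous clients, and is local training necessary to achieve it?
\end{quote}

\begin{table}[t]
\centering\small
\caption{Cost in both directions, up to logarithmic factors, for large $d$ and $M\ge C\gtrsim\kappa^{5/4}$.}\label{tab}
\begin{tabular}{lccc}
\toprule
Method & LT & CS & Bits per link\\
\midrule
Accelerated gradient descent, 2Direction \cite{2dir} & no & no & $d\sqrt\kappa$\\
ProxSkip \cite{proxskip}, BiCoLoR \cite{bicolor} & yes & no & $d\sqrt\kappa$\\
5GCS \cite{5gcs} & yes & yes & $d(M/C+\sqrt{M\kappa/C})$\\
Minibatch Katyusha \cite{katyusha} & no & yes & $d(M/C+\sqrt\kappa)$\\
\midrule
DiLT (Theorem \ref{thm:cs}) & yes & yes & $d(M/C+\kappa^{1/4})$\\
Lower bound (Corollary \ref{cor:tight}) & allowed & yes & $d(M/C+\kappa^{1/4})$\\
\bottomrule
\end{tabular}
\end{table}

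\subsection{Summary of contributions}

$\diamond$ We propose DiLT (dithered local training), which costs $\tO(d\kappa^{1/4}+d\sqrt\kappa/M^{1/5}+\sqrt\kappa)$. Up to logarithms, it uses as many rounds and local gradients as ProxSkip. It also supports CS (Table \ref{tab}).

$\diamond$ We prove that the exponent $1/4$ is optimal. The lower bound makes no assumption on the compressors, the local solver or the span of the iterates, and it holds even if the uplink is free.

$\diamond$ We conclude that the optimal cost can be reached only with LT. On arbitrarily heterogeneous data, LT therefore has a polynomial worst-case advantage over every method that avoids it.

\subsection{Main ideas and their origins}

A client that follows the server's iterate on a randomly shifted grid sees it with uniform noise \cite{schuchman}, say of size $\rho$. This amounts to randomized smoothing \cite{duchi}, a connection made in \cite{mcm,hegazy}. Following a path costs about $d$ bits per distance $\rho$. We therefore want a large $\rho$ and a short path. Let $R$ be the initial distance to the solution.

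\emph{LT permits a large $\rho$.} Smoothing $f_m$ creates an error $L\rho^2$. Through LT, a client can instead evaluate a Moreau envelope with smoothness $L/S$, for a parameter $S$. The error becomes $L\rho^2/S$, so $\rho\approx R\sqrt{S/\kappa}$ is tolerable. The envelopes are corrected by about $S$ steps of Rockafellar's proximal method of multipliers \cite{rock}, whose local problem is the one in 5GCS.

\emph{The path is predictable.} We show that these $S$ steps deviate from linear extrapolation by only $R/\sqrt S$ in total, and only the deviations have to be followed on the grid. The same scaling underlies ball acceleration \cite{ball} and recent high-order methods for monotone problems \cite{jy,zhang}. The total cost is about $dS+d\sqrt\kappa/S$, which is smallest at $S=\kappa^{1/4}$.

The lower bound combines a chain split between two groups of clients \cite{as,ws} with a hidden wall in the spirit of \cite{wall}. The new element is a private random matrix at each client. It amplifies every error outside a subspace that the client does not know, so that local steps cannot repair a short message.

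\section{Main Results}

\subsection{Convexity and smoothness}

\begin{assumption}\label{ass}
Each $f_m$ is $L$-smooth and $\mu$-strongly convex. The minimizer $x^\star$ of $f$ satisfies $\|x^\star\|\le R$, and $\|\nabla f_m(0)\|\le LR$ for all $m$. The numbers $L,\mu,R$ are known.
\end{assumption}

An \emph{$\varepsilon$-solution} is a random point $x$ with $\E\|x-x^\star\|^2\le\varepsilon R^2$. The notation $\tO$ hides factors polylogarithmic in $d,M,\kappa,1/\varepsilon$ and the parameter $S$ below. We write $\avg$ for the average over $m$.

\subsection{Problem reformulation}

Choose an integer $S\ge1$ and $\tau\in[0,S/L]$. Put
\[
\ell=\frac{L}{1+\tau L},\qquad T=\Big\lceil32\sqrt{2+\ell/(S\mu)}\Big\rceil,\qquad b=26T^4 .
\]
Let $\phi_m=f_m-\frac\mu2\|\cdot\|^2$. Its Moreau envelope is $\phi_m^\tau(y)=\min_v\{\phi_m(v)+\|v-y\|^2/(2\tau)\}$, with $\phi_m^0=\phi_m$. The envelope is convex and $\ell$-smooth, and its gradient $g_m$ satisfies
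\begin{equation}\label{eq:moreau}
g_m\big(v+\tau\nabla\phi_m(v)\big)=\nabla\phi_m(v).
\end{equation}

\paragraph{LT subroutine.} Given $y$, the client runs gradient descent on $\tau\phi_m(v)+\frac12\|v-y\|^2$ from $v=y$, with stepsize $1/(1+\tau L)$, until $\|v+\tau\nabla\phi_m(v)-y\|\le\delta$. It returns $\tilde g_m(y)=\nabla\phi_m(v)$. By \eqref{eq:moreau}, $\|\tilde g_m(y)-g_m(y)\|\le\ell\delta$.

\paragraph{Dithering.} For $\rho>0$, $h=\rho/\sqrt d$ and $U$ uniform on $[0,1)^d$, define
\[
n_U(q)=\lfloor q/h+U\rfloor\in\Z^d,\qquad Q_U(q)=h\big(n_U(q)-U+\tfrac12\mathbf 1\big).
\]
For every fixed $q$, the error $Q_U(q)-q$ has the law of a uniform vector $\xi\in[-h/2,h/2]^d$. Note that $\|\xi\|\le\rho/2$. The function $F_m(y)=\E\,\phi_m^\tau(y+\xi)$ is convex and $\ell$-smooth.

\paragraph{The subproblem.} Given an anchor $a$, a weight $\nu\ge\mu$ and a primal--dual point $w=(x,u_1,\dots,u_M)$, let
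\begin{equation}\label{eq:sub}
\Phi(y)=\psi(y)+\avg F_m(y+\tau u_m),\qquad
\psi(y)=\mu\ip ay+\frac\nu2\|y-a\|^2+\frac{S\nu}2\|y-x\|^2 .
\end{equation}
The exact step is $J_\nu w=(p,u_1^+,\dots,u_M^+)$, where $p=\arg\min\Phi$ and $u_m^+=\nabla F_m(p+\tau u_m)$.

\subsection{The DiLT algorithm}

Algorithm \ref{alg:main} applies $J_\nu$ approximately. Each application is a \emph{session} (Algorithm \ref{alg:session}), which runs accelerated stochastic gradient descent \cite{lan} on $\Phi$ from an extrapolated point. Everyone knows $a$, $x$ and $\hat x$, while $u_m$ stays with client $m$. A dither is used for only one reply, which keeps it independent of the path it follows.

\begin{algorithm}[t]
\caption{DiLT}\label{alg:main}
\begin{algorithmic}[1]
\STATE $x\gets0$
\FOR{stage $i=0,\dots,\lceil\log_4(1/\varepsilon)\rceil-1$}
\STATE $D\gets2^{-i}R$,\quad $\rho\gets D/(16S^{3/2})$,\quad $\delta\gets\rho/(2T^2)$,\quad $a\gets x$,\quad $u_m\gets\nabla\phi_m(a)$
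\FOR{phase $\nu=2^{\lceil\log_2\kappa\rceil}\mu,\dots,4\mu,2\mu,\mu$}
\STATE $x^-\gets x$
\FOR{$j=0,\dots,20S$}
\STATE $\hat x\gets2x-x^-$,\quad $x^-\gets x$,\quad $(x,u)\gets\mathrm{Session}(x,u,\hat x)$
\ENDFOR
\ENDFOR
\ENDFOR
\RETURN $x$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\mathrm{Session}(x,u,\hat x)$}\label{alg:session}
\begin{algorithmic}[1]
\STATE Each client sends $c_m$, the point of $\ell h\Z^d$ nearest to $\tilde g_m(\hat x+\tau u_m)$.
\STATE For each date $t=1,\dots,T$, draw $b$ \emph{tickets}. A ticket consists of a client (its holder), a dither $U$ and a set of $\lceil d/T\rceil$ coordinates, all uniform and independent.
\STATE $y_0=z_0=q_0=\hat x$,\quad $\Lambda=S\nu T^2/1024$,\quad $\alpha_t=2/(t+1)$
\FOR{$t=1,\dots,T$}
\STATE $q_t=(1-\alpha_t)y_{t-1}+\alpha_tz_{t-1}$
\STATE For each ticket dated $t$ or later, the server sends $n_U(q_t)-n_U(q_{t-1})$ to its holder.
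\STATE For each ticket dated $t$, its holder $m$ rounds $\tilde g_m(Q_U(q_t)+\tau u_m)$ coordinatewise, without bias, to adjacent points of $\ell h\Z$. It subtracts $c_m$ and sends the ticket's coordinates.
\STATE The server pads these $b$ replies with zeros, multiplies them by $d/\lceil d/T\rceil$ and averages them to get $\bar v_t$.
\STATE $\hat g_t=\nabla\psi(q_t)+\avg c_m+\bar v_t$,\quad $z_t=z_{t-1}-\frac t{2\Lambda}\hat g_t$,\quad $y_t=(1-\alpha_t)y_{t-1}+\alpha_tz_t$
\ENDFOR
\STATE The server sends everyone $x^{\rm new}$, the point of $(\delta/\sqrt d)\Z^d$ nearest to $y_T$.
\STATE Each client sets $u_m^{\rm new}=T^{-2}\sum_{i=1}^{T^2}\tilde g_m(x^{\rm new}+\tau u_m+\xi_i)$, with independent copies $\xi_i$ of $\xi$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} hold, and let $0\le\tau L\le S$ and $\kappa\le S^3(1+\tau L)$. Then DiLT returns an $\varepsilon$-solution after $\tO(ST)$ rounds, with expected cost
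\[
\tO\big(S\,(d+T)\,(1+T^5/M)\big).
\]
Each call of the LT subroutine takes $\tO(1+\tau L)$ gradient steps in expectation.
\end{theorem}

\begin{corollary}\label{cor:upper}
Choose $S=\lceil\max\{\kappa^{1/4},\sqrt\kappa/M^{1/5}\}\rceil$ and $\tau=S/L$. Then DiLT takes $\tO(\sqrt\kappa)$ rounds, each client makes $\tO(\kappa)$ oracle calls in expectation, and the expected cost is
\[
\tO\Big(d\kappa^{1/4}+\frac{d\sqrt\kappa}{M^{1/5}}+\sqrt\kappa\Big).
\]
\end{corollary}

\subsection{Client sampling}

\begin{theorem}\label{thm:cs}
Let Assumption \ref{ass} hold and $32\kappa\le C\le M$. There is a protocol that contacts at most $C$ clients per round and returns an $\varepsilon$-solution after $\tO(M/C+\sqrt\kappa)$ rounds, with expected cost
\[
\tO\Big(\frac{dM}C+d\kappa^{1/4}+\frac{d\sqrt\kappa}{C^{1/5}}+\sqrt\kappa\Big).
\]
\end{theorem}

The protocol alternates a pass over all clients with a run of DiLT on a random cohort. Unlike in 5GCS, the cohort is kept for many rounds.

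\subsection{Optimality}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,c'>0$ with the following property. Let $M\ge\kappa\ge c'$, $N\ge1$ and $d\ge(MN)^{c'}$. Suppose that on every instance satisfying Assumption \ref{ass}, a protocol makes at most $N$ oracle calls in expectation and returns a $10^{-3}$-solution. Then on some instance its expected cost is at least $c\,d\kappa^{1/4}$. This holds even if uplink messages are free.
\end{theorem}

The number of local steps may be any function of $\kappa$ and $M$. It affects only how large the dimension must be.

\begin{corollary}\label{cor:tight}
Let $\kappa$ exceed an absolute constant, $\kappa^{5/4}\le C\le M$ and $\varepsilon\le1/(16M^2)$. Let $N\ge M\kappa\,\mathrm{polylog}(M/\varepsilon)$ and $d\ge(MN)^{c'}$. Among protocols that contact at most $C$ clients per round and make at most $N$ oracle calls in expectation, the optimal worst-case expected cost of an $\varepsilon$-solution is
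\[
\tilde\Theta\big(d\,(M/C+\kappa^{1/4})\big).
\]
\end{corollary}

\subsection{Relation between the cost and the number of local steps}

For $1\le K\le\kappa^{1/4}$, take $\tau=(K-1)/L$ and $S=\lceil(\kappa/K)^{1/3}\rceil$ in Theorem \ref{thm:upper}. Then $T=O(S)$. If $M\ge\kappa^{5/3}$ and $d\ge\kappa^{1/3}$, an LT subroutine with $\tO(K)$ steps thus gives cost $\tO(d(\kappa/K)^{1/3})$. By Theorem \ref{thm:lower}, the improvement stops at $K=\kappa^{1/4}$. A short adaptation of the constructions in \cite{nem,wall} shows that the gain cannot be obtained by other means.

\begin{proposition}\label{prop:nolt}
If the protocol in Theorem \ref{thm:lower} uses no LT, its expected cost on some instance is at least $c\,d\kappa^{1/3}$.
\end{proposition}

In high dimension and for $M\ge\kappa^{5/4}$, DiLT is therefore cheaper in the worst case than every protocol without LT, by a factor $\kappa^{1/12}$ up to logarithms.

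\subsection{Limitations}

The upper bounds need individual downlink messages, and they bound the time on parallel links rather than the server's total traffic. Their constants are far too large for practical use. We do not claim that the term $d\sqrt\kappa/M^{1/5}$ is optimal. The lower bound concerns oracle access in high dimension, and does not cover clients that exploit a complete description of $f_m$.

\appendix
\part*{Appendix}

\section{Basic Facts}

\subsection{Smoothness and smoothing}

A convex $\ell$-smooth function $F$ satisfies
\begin{equation}\label{eq:breg}
F(y)-F(y')-\ip{\nabla F(y')}{y-y'}\ge\tfrac1{2\ell}\|\nabla F(y)-\nabla F(y')\|^2 .
\end{equation}
Hence its gradient is cocoercive: $\ip{\nabla F(y)-\nabla F(y')}{y-y'}\ge\frac1\ell\|\nabla F(y)-\nabla F(y')\|^2$. Recall that $1/\ell=\tau+1/L$.

\begin{lemma}\label{lem:bias}
For all $y,y'$, we have $\ip{\nabla F_m(y)-g_m(y')}{y-y'}\ge\frac1\ell\|\nabla F_m(y)-g_m(y')\|^2-\ell\rho^2$.
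\end{lemma}
\begin{proof}
Let $g=g_m(y+\xi)$, so that $\E g=\nabla F_m(y)$, and let $V=\E\|g-\E g\|^2$. Cocoercivity of $g_m$ at $y+\xi$ and $y'$ gives, in expectation,
\[
\ip{\E g-g_m(y')}{y-y'}+\E\ip{g-\E g}{\xi}\ge\tfrac1\ell\|\E g-g_m(y')\|^2+V/\ell .
\]
By Young's inequality, $\E\ip{g-\E g}\xi\le V/\ell+\ell\rho^2$.
\end{proof}

\subsection{Codes and maxima}

We use self-delimiting codes. An integer $z$ takes $O(\log(2+|z|))$ bits. A vector $z\in\Z^d$, written as a list of signed indices, takes $O((1+\|z\|_1)\log 2d)$ bits.

Suppose each of $X_1,\dots,X_k$ is a sum of independent $[0,1]$-valued variables and has mean at most $\theta$. Then $\E e^{X_i}\le e^{2\theta}$, so
\begin{equation}\label{eq:max}
\E\max_iX_i\le2\theta+\ln k .
\end{equation}
This applies to $\|n_U(q)-n_U(q')\|_1$. Its terms are independent, each is a constant integer plus a Bernoulli variable, and its mean is $\|q-q'\|_1/h\le d\|q-q'\|/\rho$.

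In a sequence of rounds of total cost at most $B$, a client has at most $5^B$ possible histories of received messages. Indeed, a history can be written with the symbols $0$, $1$, ``end of message'', ``not contacted'' and a padding symbol.

\subsection{Concentration}

We use the following standard facts \cite{versh}. Here $P_V$ is the orthogonal projector onto $V$, and $P_V^\perp=I-P_V$.
\begin{itemize}
\item[(C1)] Let $v\in\R^k$ be a uniform unit vector, or a centered Gaussian vector with covariance at most $I/k$. For fixed $x$, $\Pr(|\ip vx|>t\|x\|)\le2e^{-kt^2/2}$. If the covariance equals $I/k$ and $t\le1$, then $\Pr(|\|v\|^2-1|>t)\le2e^{-kt^2/8}$.
\item[(C2)] Let $V$ be a uniformly random subspace of relative dimension at most $1/16$ in a space of dimension at least $d/2$. For fixed $x$ and large $d$, $\Pr(\|P_Vx\|>\|x\|/2)\le e^{-c_0d}$, where $c_0>0$ is absolute.
\item[(C3)] With probability at least $1-2e^{-t^2/2}$, all singular values of a standard Gaussian $k\times k'$ matrix, $k\ge k'$, lie within $\sqrt{k'}+t$ of $\sqrt k$.
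\end{itemize}

\section{Analysis of DiLT}

\subsection{The exact step}

Let $\|w\|_\nu^2=\|x\|^2+\frac\tau{S\nu}\avg\|u_m\|^2$, with the associated inner product. For $\tau=0$ this is a seminorm, which suffices below. The \emph{residual} is $G_\nu w=w-J_\nu w$. The optimality condition for $p$ is
\begin{equation}\label{eq:opt}
\mu a+\nu(p-a)+\avg u_m^+=S\nu(x-p).
\end{equation}

\begin{lemma}\label{lem:exact}
Let $J_\nu w=(p,u^+)$.
\begin{itemize}
\item[(a)] $\ip{G_\nu w-G_\nu w'}{J_\nu w-J_\nu w'}_\nu\ge\frac1S\|J_\nu w-J_\nu w'\|_\nu^2$. In particular, $J_\nu$ and $G_\nu$ are nonexpansive.
\item[(b)] $\|p-x^\star\|\le(1-\mu/\nu)\|a-x^\star\|+2S\|G_\nu w\|_\nu+\rho\sqrt{\ell/\mu}$.
\item[(c)] If $\nu\ge2\mu$, then $\|G_{\nu/2}(J_\nu w)\|_{\nu/2}\le2\|G_\nu w\|_\nu+\|p-a\|/S$.
\item[(d)] If $\nu\ge L$, $x=a$ and $u_m=\nabla\phi_m(a)$, then $\|G_\nu w\|_\nu\le2\|a-x^\star\|/S+3\rho$.
\end{itemize}
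\end{lemma}

\begin{proof}
(a) Let a dot denote the difference between a quantity for $w$ and for $w'$. Cocoercivity gives $\ip{\dot u_m^+}{\dot p+\tau\dot u_m}\ge(\tau+1/L)\|\dot u_m^+\|^2$. By \eqref{eq:opt}, $\avg\dot u_m^+=S\nu(\dot x-\dot p)-\nu\dot p$. Averaging over $m$,
\[
S\nu\ip{\dot x-\dot p}{\dot p}+\tau\avg\ip{\dot u_m-\dot u_m^+}{\dot u_m^+}\ge\nu\|\dot p\|^2+\tfrac1L\avg\|\dot u_m^+\|^2 .
\]
Divide by $S\nu$ and use $1/L\ge\tau/S$.

(b) Let $u_m^\star=\nabla\phi_m(x^\star)$ and $\Delta_m=u_m^+-u_m^\star$. Apply Lemma \ref{lem:bias} at $p+\tau u_m$ and $x^\star+\tau u_m^\star$, using \eqref{eq:moreau}:
\[
\ip{\Delta_m}{p-x^\star}\ge\tfrac1L\|\Delta_m\|^2-\tau\ip{\Delta_m}{u_m-u_m^+}-\ell\rho^2\ge-\tfrac{L\tau^2}4\|u_m-u_m^+\|^2-\ell\rho^2 .
\]
Subtracting $\mu x^\star+\avg u_m^\star=0$ from \eqref{eq:opt} gives
\[
\nu(p-x^\star)+\avg\Delta_m=(\nu-\mu)(a-x^\star)+S\nu(x-p).
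\]
Take the inner product with $p-x^\star$ and use $L\tau\le S$. With $s=\|p-x^\star\|$ and $g=\|G_\nu w\|_\nu$, we get
\[
s^2\le\big((1-\mu/\nu)\|a-x^\star\|+Sg\big)s+S^2g^2/4+\ell\rho^2/\mu .
\]
The claim follows because $s^2\le As+B$ implies $s\le A+\sqrt B$ for $A,B\ge0$.

(c) Let $x'=p+2(x-p)-(p-a)/S$ and $w'=(x',u)$. Then \eqref{eq:opt} also holds with $(\nu/2,x')$ in place of $(\nu,x)$, so $J_{\nu/2}w'=J_\nu w$. By (a),
\[
\|G_{\nu/2}(J_\nu w)\|_{\nu/2}=\|J_{\nu/2}w'-J_{\nu/2}(J_\nu w)\|_{\nu/2}\le\|w'-J_\nu w\|_{\nu/2}\le2\|G_\nu w\|_\nu+\|p-a\|/S .
\]

(d) By \eqref{eq:moreau}, $\|\nabla F_m(a+\tau u_m)-u_m\|\le\ell\rho$. Hence $\|\nabla\Phi(a)\|\le\|\nabla f(a)\|+\ell\rho$, and strong convexity gives $\|p-a\|\le(\|a-x^\star\|+\rho)/S$. Also $\|u_m^+-u_m\|\le\ell(\|p-a\|+\rho)$ and $\tau\ell^2\le S\nu$. Therefore $\|G_\nu w\|_\nu\le2\|p-a\|+\rho$.
\end{proof}

\subsection{One session}

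\begin{lemma}\label{lem:session}
Condition on the input $(w,\hat x)$ of a session and let $r=\|\hat x-p\|$. Then
\begin{equation}\label{eq:err}
\E\|w^{\rm new}-J_\nu w\|_\nu^2\le(r^2+\rho^2)/64 .
\end{equation}
The loop over $t$ has expected cost $\tO\big((1+r/\rho)(d+T)(1+T^5/M)\big)$.
\end{lemma}

\begin{proof}
\emph{The gradient estimate.} The points $q_1,\dots,q_t$ depend only on tickets dated before $t$. Write $\hat g_t=\nabla\Phi(q_t)+\beta_t+\zeta_t$, where $\beta_t$ is determined by the earlier steps and $\zeta_t$ has conditional mean zero. The only bias comes from the LT subroutine, so $\|\beta_t\|\le\ell\delta$. Before its coordinates are selected, each reply has norm at most
\begin{equation}\label{eq:reply}
\ell\big(\|q_t-\hat x\|+3\rho\big).
\end{equation}
Here the dither, the two roundings and the two LT errors contribute at most $\ell\rho/2$, $3\ell\rho/2$ and $2\ell\delta$. Selecting and rescaling coordinates multiplies the second moment by at most $T$. Thus
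\[
\E\|\zeta_t\|^2\le(T\ell^2/b)\,\E(\|q_t-\hat x\|+3\rho)^2 .
\]

\emph{The iterates.} Since $\Lambda\ge2S\nu+\ell$, the function $\Phi$ is $\Lambda$-smooth. Put $a_t=t/(2\Lambda)$ and $A_t=t(t+1)/(4\Lambda)$. Then $\alpha_t=a_t/A_t$ and $\Lambda A_t\alpha_t^2\le1$. As $y_t-q_t=\alpha_t(z_t-z_{t-1})$, smoothness and convexity give
\[
A_t\Phi(y_t)\le A_{t-1}\Phi(y_{t-1})+a_t\Phi(p)+a_t\ip{\nabla\Phi(q_t)}{z_t-p}+\tfrac12\|z_t-z_{t-1}\|^2 .
\]
Consequently $V_t=A_t(\Phi(y_t)-\Phi(p))+\frac12\|z_t-p\|^2$ satisfies $V_t\le V_{t-1}-a_t\ip{\beta_t+\zeta_t}{z_t-p}$. Moreover, $\E\ip{\zeta_t}{z_t-p}=-a_t\E\|\zeta_t\|^2$.

Let $Z^2=\max_{0\le t\le T}\E\|z_t-p\|^2$, which is finite by \eqref{eq:reply}. The points $\hat x$, $q_t$ and $y_t$ are fixed convex combinations of the $z_i$, so each is within root-mean-square (rms) distance $Z$ of $p$. Using $\ell\le\Lambda$, we get for all $t\le T$
\[
\E V_t\le\frac{r^2}2+\frac{T^4}{4b}(2Z+3\rho)^2+\frac{T^2\delta}2Z\le\frac{r^2}2+\frac{Z^2+\rho^2}4 .
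\]
It follows that $Z^2\le2r^2+\rho^2$ and $\E V_T\le r^2+\rho^2$.

\emph{The error.} Let $\bar w=(y_T,(\nabla F_m(y_T+\tau u_m))_m)$. By \eqref{eq:breg}, $1/\ell\ge\tau$ and $A_T\ge256/(S\nu)$,
\[
\E\|\bar w-J_\nu w\|_\nu^2\le\frac2{S\nu}\E[\Phi(y_T)-\Phi(p)]\le\frac{r^2+\rho^2}{128}.
\]
Each $u_m^{\rm new}$ is within rms distance $3\ell\delta/2+\ell\rho/(2T)\le\ell\rho/T$ of its counterpart in $\bar w$. Since $\tau\ell^2/(S\nu)\le(T/32)^2$, the rms value of $\|w^{\rm new}-\bar w\|_\nu$ is at most $\rho/32+\delta/2\le\rho/30$. As $128^{-1/2}+1/30<1/8$, this proves \eqref{eq:err}.

\emph{The cost.} We have $q_1=q_0$ and $q_{t+1}-q_t=\alpha_{t+1}(z_t-y_t)+\alpha_t(z_t-z_{t-1})$. Hence
\[
\sum_{t\le T}\E\|q_t-q_{t-1}\|=O(Z\log T)=\tO(r+\rho).
\]
Condition on the steps before $t$. The holders and the dithers of the remaining tickets are still independent. By \eqref{eq:max}, the largest number of remaining tickets at one client has mean $\tO(1+T^5/M)$. The longest downlink message for a single ticket has mean $\tO(1+d\|q_t-q_{t-1}\|/\rho)$. By \eqref{eq:reply}, each reply takes $\lceil d/T\rceil\,\tO(1+\|q_t-\hat x\|/\rho)$ bits. Multiplying by the number of tickets and summing over $t$ proves the bound.
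\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\emph{One phase.} Fix $\nu$ and omit it from the notation. Let $w_j$ be the input of session $j$, and let $r_j$ be its value of $r$. Write $w_{j+1}=Jw_j+e_j$, $G_j=Gw_j$ and $\Delta_j=G_{j+1}-G_j$. We have $r_0\le\|G_0\|$. Since $2w_{j+1}-w_j-Jw_{j+1}=\Delta_j+e_j$, we also have $r_{j+1}\le\|\Delta_j\|+\|e_j\|$.

Now $Jw_{j+1}-Jw_j=e_j-G_{j+1}$, so Lemma \ref{lem:exact}(a) reads
\[
\|G_{j+1}\|^2-\|G_j\|^2+\|\Delta_j\|^2+\tfrac2S\|G_{j+1}-e_j\|^2\le2\ip{\Delta_j}{e_j}.
\]
Young's inequality gives $(1+\frac1S)\|G_{j+1}\|^2+\frac12\|\Delta_j\|^2\le\|G_j\|^2+4\|e_j\|^2$, and therefore
\[
(1+\tfrac1S)\|G_{j+1}\|^2+\tfrac14r_{j+1}^2\le\|G_j\|^2+\tfrac92\|e_j\|^2 .
\]
By \eqref{eq:err}, the Lyapunov function $\Psi_j=\E[\|G_j\|^2+r_j^2/12]$ satisfies
\begin{equation}\label{eq:lyap}
(1+\tfrac1S)\Psi_{j+1}+\tfrac1{12}\E r_{j+1}^2\le\Psi_j+\tfrac1{12}\rho^2 .
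\end{equation}

Suppose that at the start of the phase
\begin{equation}\label{eq:inv}
\E\|a-x^\star\|^2\le D^2,\qquad\E\|G_0\|^2\le(3D/S)^2 .
\end{equation}
Recall that $D^2/S^2=256S\rho^2$. Summing \eqref{eq:lyap} gives $\sum_{j\le20S}\E r_j^2=O(S\rho^2)$, so by Cauchy--Schwarz
\begin{equation}\label{eq:path}
\sum_{j\le20S}\E(1+r_j/\rho)=O(S).
\end{equation}
Iterating \eqref{eq:lyap} gives $\Psi_{20S}\le2^{-20}\cdot10D^2/S^2+S\rho^2/12\le(D/(50S))^2$. Together with \eqref{eq:err}, this shows that $G_{20S}$ and $e_{20S}$ both have rms norm at most $D/(50S)$.

The hypothesis $\kappa\le S^3(1+\tau L)$ says that $\rho\sqrt{\ell/\mu}\le D/16$. By Lemma \ref{lem:exact}(b), the point $p$ of the last session is within rms distance $(1-\mu/\nu)D+D/8$ of $x^\star$.

\emph{Induction.} If $\nu>\mu$, Lemma \ref{lem:exact}(a,c) and $\|\cdot\|_{\nu/2}\le\sqrt2\|\cdot\|_\nu$ bound the rms residual at the start of the next phase by
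\[
\Big(\frac2{50}+\frac{17}8+\frac{\sqrt2}{50}\Big)\frac DS\le\frac{3D}S .
\]
So \eqref{eq:inv} persists through the stage. If $\nu=\mu$, the output of the stage is within rms distance $D/8+D/50\le D/2$ of $x^\star$. This is the first inequality of \eqref{eq:inv} for the next stage; for the first stage it holds by Assumption \ref{ass}. At the start of any stage, the second inequality follows from the first by Lemma \ref{lem:exact}(d). Hence the final output is an $\varepsilon$-solution.

\emph{Cost.} There are $\tO(1)$ phases. By Lemma \ref{lem:session} and \eqref{eq:path}, the loops over $t$ have the claimed total cost.

It remains to count the vectors $c_m$ and $x^{\rm new}$. Each increment $\|w_{j+1}-w_j\|_\nu\le\|G_j\|+\|e_j\|$ has rms value $O(R)$. Since $\tau\nu\le2S$, the corresponding increment of $\tau u_m$ is at most $\sqrt{2M}S$ times as large. At the start of a stage, $\tau\|u_m\|\le S(R+\|a\|)$. So every $x^{\rm new}$, and every input $y$ of the LT subroutine, has expected norm at most $R\cdot\mathrm{poly}(M,S,\kappa)$. Also $\|g_m(y)\|\le\|\nabla\phi_m(y)\|\le L(R+\|y\|)$. By Jensen's inequality, these full vectors cost $\tO(d)$ per session in expectation.

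Finally, the LT subroutine contracts its gradient norm by a factor $1-1/(1+\tau L)$ per step, starting from $\tau\|\nabla\phi_m(y)\|$. Its expected number of steps is therefore $\tO(1+\tau L)$, and the logarithm here does not involve $d$. \qed

\subsection{Proof of Corollary \ref{cor:upper}}

Here $\kappa\le S^4$, $S\le2\sqrt\kappa$ and $\ell/(S\mu)\le\kappa/S^2$. Thus $T=O(\sqrt\kappa/S)=O(M^{1/5})$, and Theorem \ref{thm:upper} gives the rounds and the cost. In expectation, a client calls the LT subroutine $O(T^2)$ times per session. In total it takes $\tO(S\cdot T^2\cdot S)=\tO(\kappa)$ gradient steps. \qed

\section{Analysis of Client Sampling: Proof of Theorem \ref{thm:cs}}

We use the gradient correction of \cite{dane} and a stability argument as in \cite{wws}. Put $\theta=\mu R\sqrt\varepsilon/4$ and $a=0$, and repeat the following epoch.
\begin{enumerate}
\item In $\lceil M/C\rceil$ rounds, send $a$ to every client and collect $c_m$, the rounding of $\nabla f_m(a)$ to $(\theta/\sqrt d)\Z^d$. Let $\bar c=\avg c_m$ and $\hat f_m(x)=f_m(x)-\ip{c_m-\bar c}x$.
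\item Draw $m_1,\dots,m_C$ uniformly and independently, and send $\bar c$ to these clients. Let $y$ minimize $\sum_i\hat f_{m_i}$. Use Corollary \ref{cor:upper} to approximate $y$ within rms distance $\theta/L$. Round the result to $(\theta/(L\sqrt d))\Z^d$ to get the next $a$.
\end{enumerate}
The cohort's problem satisfies Assumption \ref{ass} with origin $a$ and radius $(\|\bar c\|+\theta)/\mu$. A client drawn several times plays several roles. By \eqref{eq:max}, this multiplies the expected cost by $O(\log M)$.

Let $\Delta_m(x)=\nabla f_m(x)-\nabla f_m(x^\star)$ and $H(x)=(\avg\|\Delta_m(x)\|^2)^{1/2}$. The function $H$ is $L$-Lipschitz, and $H(x)\ge\mu\|x-x^\star\|$. Condition on $a$. The vectors $\nabla\hat f_m(x^\star)$ are obtained by centering $\nabla f_m(x^\star)-c_m$. So they average to zero, and their rms norm $\sigma$ is at most $H(a)+\theta$.

Let $g=\frac1C\sum_i\nabla\hat f_{m_i}(x^\star)$. Cocoercivity and strong convexity give
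\[
\frac1{LC}\sum_i\|\Delta_{m_i}(y)\|^2\le\ip{-g}{y-x^\star}\le\frac{\|g\|^2}\mu .
\]
Hence $\beta^2:=\E\|\Delta_{m_1}(y)\|^2\le\kappa\sigma^2/C$. For an independent draw $m'$, let $\alpha^2:=\E\|\Delta_{m'}(y)\|^2=\E H(y)^2$. Let $y'$ be the minimizer after $m_1$ is replaced by $m'$. Then
\[
\mu C\|y-y'\|\le\|\nabla\hat f_{m'}(y)-\nabla\hat f_{m_1}(y)\|,
\]
and the right side has rms value at most $\alpha+\beta+2\sigma$. Since $(m',y')$ has the law of $(m_1,y)$, we get $\alpha\le\beta+\frac\kappa C(\alpha+\beta+2\sigma)$. For $C\ge32\kappa$ this gives $\alpha\le\sigma/3$.

The rms value $H_k$ of $H(a)$ after $k$ epochs therefore satisfies $H_{k+1}\le(H_k+\theta)/3+2\theta$, with $H_0\le LR$. After $O(\log(2\kappa/\varepsilon))$ epochs, $H_k\le4\theta$ and $a$ is an $\varepsilon$-solution. The same recursion bounds the second moments of all transmitted integers, and of the inverse relative accuracy in step 2, by polynomials. So an epoch costs $\tO(dM/C)$ plus the bound of Corollary \ref{cor:upper} for $C$ clients. \qed

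\section{Analysis of the Lower Bound: Proof of Theorem \ref{thm:lower}}

Notation from here on is independent of that used for DiLT. Put $\delta=d^{-1/4}$. Call an event \emph{very likely} if it fails with probability at most $\mathrm{poly}(M,N)e^{-\Omega(\sqrt d)}$. By the choice of $c'$, this probability and $\delta$ are smaller than any fixed inverse polynomial in $M,N$ needed below. By rescaling, we may choose $\mu$ and $R$ freely.

\subsection{Reduction to deterministic protocols}\label{sec:red}

We construct a random instance that very likely satisfies Assumption \ref{ass}, and a budget $B=\Omega(d\kappa^{1/4})$. For each fixing of the protocol's random bits, we show that very likely
\begin{equation}\label{eq:goal}
\text{a run with at most $4N$ oracle calls and cost at most $B$ has error at least $R/15$.}
\end{equation}
On a valid instance, Markov's inequality bounds the probability of such an error by $0.225$, and that of more than $4N$ calls by $1/4$. So with probability at least $1/2$ the instance is valid and the cost exceeds $B$, which proves the theorem. We now write $N$ for $4N$, and we leave the uplink out of the cost.

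\subsection{The instance}

Let $n$ be the largest even integer below $c_1\kappa^{1/4}$, for a small absolute constant $c_1$. Put
\[
k=\lfloor d/32\rfloor,\qquad\gamma=\frac1{50n},\qquad\eta=\frac1{4n},\qquad\mu=\frac{10^{-4}}{n^2},\qquad R=3n^{3/2}.
\]
Let $X\subset\R^d$ be a uniformly random subspace of dimension $k$. Given $X$, let $v_1,\dots,v_n$ be independent uniform unit vectors in $X$. Let $Z_1,\dots,Z_M$ be $k\times d$ matrices with independent $N(0,1/k)$ entries, independent of everything else. Define
\[
\Gamma=P_X+\gamma^{-1}P_X^\perp,\qquad A_m=Z_m\Gamma,\qquad u_{m,i}=A_mv_i=Z_mv_i .
\]
For $p\in\R^k$, let $s_{m,0}(p)=2n$ and $s_{m,i}(p)=\ip{u_{m,i}}p$. For a \emph{level} $j\in\{0,\dots,n\}$, let $W_m^j$ be the convex hull of the ball $\{\|p\|\le n\}$ and the points $2n^2u_{m,i}$ with $i\le j$. Set
\begin{equation}\label{eq:H}
H_m^j(y)=\min_{p\in W_m^j}\Big\{\frac12\|y-p\|^2+\frac12\sum_{0\le i<j,\ i\equiv m}\big(s_{m,i}(p)-s_{m,i+1}(p)-1\big)_+^2\Big\},
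\end{equation}
where $\equiv$ denotes congruence modulo $2$. This is a Moreau envelope, so it is convex and $1$-smooth, with gradient $y-p$ at the minimizer $p$. Let
\[
f_m^j(x)=H_m^j(A_mx)+\frac\mu2\|x\|^2,\qquad f_m=f_m^n .
\]

By (C1) and (C3), the following properties are very likely, and we assume them below.
\begin{itemize}
\item The Gram matrices of $(v_i)_i$ and of each $(u_{m,i})_i$ are entrywise within $\delta$ of the identity.
\item $\|Z_m\|\le7$, and $\|P_X^\perp Z_m^\top y\|\ge4\|y\|$ for all $y$.
\item The average of $Z_m^\top Z_m$ over either parity class is within $O(M^{-1/2})$ of $I$ in operator norm.
\end{itemize}
Then $f_m$ has smoothness $O(n^2)$, which is at most $L=\kappa\mu$ for small $c_1$. Since $f_m\ge0$ and $f_m(0)\le2n^2$, we also have $\|\nabla f_m(0)\|\le2n\sqrt L\le LR$.

\begin{lemma}\label{lem:sol}
$\|x^\star\|\le R$, and $\ip{v_l}{x^\star}\ge n/2$ for all $l\le n$.
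\end{lemma}
\begin{proof}
Let $x^\circ=2n\sum_iv_i$. The point $A_mx^\circ$ lies in $W_m^n$ and has zero penalty in \eqref{eq:H}. Hence $f(x^\star)\le\frac\mu2\|x^\circ\|^2\le3\mu n^3$. This gives $\|x^\star\|\le R$. It also bounds the average of $H_m^n(A_mx^\star)$ over either parity class by $9\mu n^3$.

Let $I_m=\{i:0\le i<l,\ i\equiv m\}$. Any signed sum of distinct vectors $u_{m,i}$, or of distinct $v_i$, has norm at most $\sqrt{2n}$. Comparing $y$ with its minimizer $p$ in \eqref{eq:H} and using Cauchy--Schwarz gives
\[
\sum_{i\in I_m}\big(s_{m,i}(y)-s_{m,i+1}(y)\big)\le|I_m|+4\sqrt{nH_m^n(y)} .
\]
Set $y=A_mx^\star$ and average over a parity class. The last term averages to at most $12\sqrt\mu\,n^2\le n/8$.

Put $t_0=2n$ and $t_i=\ip{v_i}{x^\star}=\ip{v_i}{\Gamma x^\star}$. For $i\ge1$ we have $s_{m,i}(y)=\ip{v_i}{Z_m^\top Z_m\Gamma x^\star}$. So the averaged left side differs from $\sum_{i\in I_m}(t_i-t_{i+1})$ by at most
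\[
\sqrt{2n}\cdot O(M^{-1/2})\cdot R/\gamma=O(n^3/\sqrt M)\le n/8,
\]
since $M\ge\kappa$ and $c_1$ is small. Adding the two classes gives $2n-t_l\le l+n/2$.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $j\not\equiv m$ and $\cT=\spn(A_mx,u_{m,1},\dots,u_{m,j})$. If $\|P_\cT u_{m,i}\|\le\eta$ for all $i>j$, then $f_m^j$ and $f_m$ have the same value and gradient at $x$.
\end{lemma}
\begin{proof}
Omit $m$, and let $p$ be the minimizer in \eqref{eq:H} at level $j$ for $y=Ax$. Projection onto $\cT$ maps $W^j$ into itself and does not increase the objective, so $p\in\cT$. Write $p=p_0+2n^2\sum_{l\le j}\theta_lu_l$, with $\|p_0\|\le n$, $\theta_l\ge0$ and $\sum\theta_l\le1$. Then $p_0\in\cT$, and for $i>j$
\[
|s_i(p)|\le n\eta+2n^2\delta\le1/2 .
\]
Since $j\not\equiv m$, every penalty omitted at level $j$ has index $i>j$. It therefore vanishes at $p$, together with its gradient.

Let $z\in\cT$ be the negative gradient of the objective at $p$. By optimality, $p$ maximizes $\ip z\cdot$ over $W^j$, so $\ip zp\ge n\|z\|$. For $i>j$, we have $\ip z{2n^2u_i}\le2n^2\eta\|z\|\le\ip zp$. Thus $p$ also maximizes $\ip z\cdot$ over $W^n$, and it is the minimizer at level $n$.
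\end{proof}

\subsection{A simulated run}

Order the oracle calls within each round by client. We answer them using a counter $j$, initially $1$. A client $m\not\equiv j$ is answered with $f_m^j$. A client $m\equiv j$ is \emph{waiting}. When a waiting client queries $x$, we test whether
\begin{equation}\label{eq:test}
\|P_\cT u_{m,j}\|>\eta,\qquad\text{where }\cT=\spn(A_mx,u_{m,1},\dots,u_{m,j-1}).
\end{equation}
If not, we answer with $f_m^{j-1}$. If so, we raise the counter to $j+1$ and answer with $f_m^{j+1}$.

Let $c_2>0$ be a small absolute constant and $B=c_2dn/4$. We abort when the counter is about to exceed $n/2$, the number of calls is about to exceed $N$, or the cost is about to exceed $B$.

Until the counter leaves $j$, including the decision to leave, the simulation does not use $v_{j+1},\dots,v_n$. Consider a call answered while the counter is $j$, and its subspace $\cT$ from Lemma \ref{lem:hide}. By (C1), very likely $\|P_\cT Z_mv_i\|\le7\sqrt{n+1}\,\delta\le\eta$ for all $i>j$. For a waiting client, the index $i=j$ is covered by the failed test. By Lemma \ref{lem:hide}, the simulated run very likely agrees with the true run until it ends or aborts.

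\subsection{Each step of the counter costs $\Omega(d)$ bits}

The first lemma says that locating $Zv$ requires multiplying $Z$ by vectors correlated with $v$. It uses the Gaussian conditioning technique of \cite{bolt}.

\begin{lemma}\label{lem:gauss}
Let $v$ be a fixed unit vector and let $Z$ be distributed as $Z_m$. An adaptive procedure observes at most $N+n$ products $Zs$ and at most $N+n$ products $Z^\top y$. Let $\cS$ and $\cT$ be the spans of all its vectors $s$ and $y$, respectively. Very likely,
\[
\|P_\cT Zv\|\le2\|P_\cS v\|+\delta\sqrt{N+n}.
\]
\end{lemma}
\begin{proof}
By Gram--Schmidt, we may assume that the $s_l$ are orthonormal, and likewise the $y_i$. Let $\cS'$ and $\cT'$ be the spans just before a query. Given the past, the block $P_{\cT'}^\perp ZP_{\cS'}^\perp$ is distributed as the same block of a fresh copy of $Z$. This follows by induction, since in suitable bases a query reveals one column or one row of that block.

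At a query $s_l$, put $g_l=P_{\cT'}^\perp Zs_l$. At a query $y_i$, put $\zeta_i=\ip{y_i}{ZP_{\cS'}^\perp v}$. Given the past, these are centered Gaussians with covariance at most $I/k$ and variance at most $1/k$. So very likely $\|g_l\|^2\le2$, $|\zeta_i|\le\delta$, and $|\ip{g_l}{g_{l'}}|\le\delta$ for $l\ne l'$. The Gram matrix of the $g_l$ then has norm at most $4$. Hence $g=\sum_l\ip{s_l}vg_l$ satisfies $\|g\|\le2\|P_\cS v\|$.

Now $\ip{y_i}{g_l}$ equals $\ip{y_i}{Zs_l}$ if $s_l$ was queried before $y_i$, and is zero otherwise. Therefore $\ip{y_i}{Zv}=\ip{y_i}g+\zeta_i$ for all $i$, which proves the bound.
\end{proof}

Let $r_j$ be the round in which the counter becomes $j$, with $r_1=0$.

\begin{lemma}\label{lem:time}
Very likely, whenever the test \eqref{eq:test} succeeds at counter $j$ in a round $r$, the rounds $r_j+1,\dots,r$ have total cost greater than $c_2d$.
\end{lemma}

\begin{proof}
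Fix $j$ and a client $m\equiv j$. We take a union bound over these choices at the end.

\emph{Step 1: the client's possible queries.} Until the counter leaves $j$, client $m$ is answered at levels below $j$. These answers depend on the instance only through $\omega=(A_m,v_1,\dots,v_{j-1})$. Let $\sigma$ denote the messages the client receives up to and including round $r_j$. Let $\pi$ denote its messages in later rounds of total cost at most $c_2d$, together with the list of levels used for all its calls.

For every hypothetical pair $(\sigma,\pi)$, let $\cU_{\sigma,\pi}$ be the span of the resulting query points, truncated to the first $N$. This family of subspaces is determined by $\omega$. There are at most $5^{c_2dn}$ values of $\sigma$ and at most $5^{c_2d}(n+1)^N$ values of $\pi$.

\emph{Step 2: what the client can know about $X$.} The old messages $\sigma$ may be long. We absorb their effect into a subspace, in a way analogous to density restoration in lifting theorems \cite{gpw}. Call $\cU$ \emph{exposed} over a subspace $Y$ if some $x\in\cU$ satisfies
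\[
\dist(x,Y)>2\dist(x,X+Y).
\]
Given $\sigma$, start from $Y_0=\operatorname{range}(A_m^\top)+\spn(v_1,\dots,v_{j-1})$. While some $\cU_{\sigma,\pi}$ is exposed over $Y_{i-1}$, take the first such $\pi=\pi_i$ and put $Y_i=Y_{i-1}+\cU_{\sigma,\pi_i}$. We claim that very likely this stops in fewer than $n$ steps, for every $\sigma$.

Condition on $\omega$ and fix $\sigma,\pi_1,\dots,\pi_n$. This fixes the subspaces $Y_i$, which have dimension at most $d/2$. Let $E_i$ be the event that $\cU_{\sigma,\pi_i}$ is exposed over $Y_{i-1}$. The law of $(X,A_m,(v_l)_l)$ equals that of $(OX,A_mO^\top,(Ov_l)_l)$ for every orthogonal $O$. So the conditional law of $X$ is invariant under orthogonal maps that fix $Y_0$ pointwise.

Replace $X$ by $OX$, where $O$ is uniform among the orthogonal maps that fix $Y_{i-1}$ pointwise. This leaves $E_1,\dots,E_{i-1}$ unchanged. It makes $X'=P_{Y_{i-1}}^\perp OX$ a uniformly random subspace of $Y_{i-1}^\perp$, of dimension at most $k$. Apply (C2) to a $\frac13$-net, of size at most $7^N$, of the unit sphere of $P_{Y_{i-1}}^\perp\cU_{\sigma,\pi_i}$. Except with probability $7^Ne^{-c_0d}$, the projector $P_{X'}$ has norm at most $3/4$ on this subspace, which rules out $E_i$. By induction,
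\[
\Pr(E_1\cap\dots\cap E_n)\le(7^Ne^{-c_0d})^n .
\]
A union bound over $\sigma,\pi_1,\dots,\pi_n$ gives failure probability at most $\big(25^{c_2d}(7n+7)^Ne^{-c_0d}\big)^n$. For small $c_2$ this proves the claim.

Let $Y$ be the final subspace for the actual $\sigma$. For every $\pi$ and every $x\in\cU_{\sigma,\pi}+Y$,
\begin{equation}\label{eq:near}
\dist(x,Y)\le2\dist(x,X)\le2\gamma\|\Gamma x\| .
\end{equation}

\emph{Step 3: the queries barely involve $v_j$.} Neither $\sigma$ nor $Y$ depends on $v_j$. The space $\Gamma Y$ is the orthogonal sum of $V=\operatorname{range}(\Gamma^2Z_m^\top)$ and a space of dimension at most $n(N+1)$. For $z=\Gamma^2Z_m^\top y$, we have $|\ip z{v_j}|\le7\|y\|$ and $\|z\|\ge4\gamma^{-2}\|y\|$. Hence $\|P_Vv_j\|\le2\gamma^2$. Applying (C1) to the second summand, very likely
\[
\|P_{\Gamma Y}v_j\|\le2\gamma^2+\delta\sqrt{n(N+1)}\le\gamma .
\]
Take $x\in\cU_{\sigma,\pi}+Y$ and write $x=x_0+x_1$ with $x_0=P_Yx$. By \eqref{eq:near}, $\|x_1\|\le2\gamma\|\Gamma x\|$, and so $\|\Gamma x_0\|\le3\|\Gamma x\|$. Since $\Gamma v_j=v_j$,
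\begin{equation}\label{eq:angle}
|\ip{\Gamma x}{v_j}|\le\gamma\|\Gamma x_0\|+\|x_1\|\le5\gamma\|\Gamma x\| .
\end{equation}

\emph{Step 4: the test fails.} Condition on everything except $Z_m$. Until the counter leaves $j$, the entire simulation can be carried out from the following products:
\begin{itemize}
\item $Z_ms$, for $s=v_i$ with $i<j$ and for $s=\Gamma x$;
\item $Z_m^\top y$, for $y=u_{m,i}$ with $i<j$ and for $y=A_mx$.
\end{itemize}
Here $x$ ranges over the queries of client $m$. Indeed, the gradient of \eqref{eq:H} lies in the span of these vectors $y$, and the test needs only the numbers $\ip{Z_m^\top y}{v_j}$. So Lemma \ref{lem:gauss} applies with $v=v_j$.

Suppose client $m$ passes the test within cost $c_2d$ after round $r_j$. Then $\cS\subseteq\Gamma(\cU_{\sigma,\pi}+Y)$ for some $\pi$, and \eqref{eq:angle} gives $\|P_\cS v_j\|\le5\gamma$. Lemma \ref{lem:gauss} now bounds the left side of \eqref{eq:test} by $11\gamma<\eta$, a contradiction.
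\end{proof}

\subsection{End of the proof}\label{sec:end}

By Lemma \ref{lem:time}, a cost of $B=c_2dn/4$ is very likely too small for the counter to cause an abort. A true run with at most $N$ calls and cost at most $B$ then has the same output $x$ as the simulation. That output does not depend on $v_l$ for $l>n/2$, so very likely $|\ip x{v_l}|\le\delta\|x\|$ for these $l$.

If $\|x\|>2R$, the error exceeds $R$. Otherwise let $v=\sum_{l>n/2}v_l$, which has norm at most $\sqrt n$. By Lemma \ref{lem:sol},
\[
\|x^\star-x\|\ge\frac{\ip{x^\star-x}v}{\sqrt n}\ge\frac{\sqrt n}2\Big(\frac n2-2R\delta\Big)\ge\frac R{15}.
\]
This proves \eqref{eq:goal}, and with it Theorem \ref{thm:lower}. \qed

\subsection{Proof of Corollary \ref{cor:tight}}

By Theorems \ref{thm:cs} and \ref{thm:lower}, only the lower bound $\Omega(dM/C)$ remains. Let $f_m(x)=\frac\mu2\|x-a_m\|^2$, with independent uniform $a_m\in\{\pm R/\sqrt d\}^d$. With probability at least $3/4$, the output is within $R/(2M)$ of $\avg a_m$.

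Fix the random bits and all inputs except $a_m$. The output is then a function of the messages sent by client $m$. Two values of $a_m$ served by the same output differ in at most $d/4$ coordinates, so one output serves at most a fraction $e^{-d/8}$ of them. Counting message histories shows that client $m$ sends $\Omega(d)$ symbols in expectation, with one extra symbol counted per message. The sum of these counts over all clients is at most $C$ times the cost. \qed

\section{Protocols Without LT: Proof of Proposition \ref{prop:nolt}}

We use the reduction of Section \ref{sec:red}. Let $n$ be the largest even integer with $1+8n^2\le\kappa$. Put $\mu=1/(8n^2)$, $\eta=n^{-3/2}/8$ and $R=3n^{3/2}$. For uniformly random orthonormal $v_1,\dots,v_n\in\R^d$, define
\begin{align*}
w_j(y)&=\max\{\ip zy:\ \|z\|\le1,\ |\ip z{v_i}|\le\eta\text{ for }i\le j\},\\
h_j(y)&=\max\Big\{\sqrt n\,w_j(y)-2n,\ \max_{i\le j}(\ip{v_i}y-i)\Big\},\\
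f^j(x)&=\min_y\Big\{h_j(y)+\tfrac12\|x-y\|^2\Big\}+\tfrac\mu2\|x\|^2 .
\end{align*}
Every client holds $f^n$. Let $P_j$ project onto $\{v_1,\dots,v_j\}^\perp$, and note that $w_j(y)\ge\|P_jy\|$.

\emph{The solution.} At $-2n\sum_iv_i$, the value of $f^n$ is at most $-3n/2$. Since $h_n\ge-2n$, we get $\|x^\star\|\le R$. The inner minimizer $y^\star$ at $x^\star$ satisfies $h_n(y^\star)\le-3n/2$ and $\|x^\star-y^\star\|\le\sqrt n$. Hence $\ip{v_l}{x^\star}\le-n/2+\sqrt n$ for all $l$.

\emph{The simulation.} Start a counter at $j=1$. At a query $x$, let $y$ be the inner minimizer for $f^j(x)$. While $h_j(y)<-j-\frac12$, raise $j$ and recompute $y$. Then answer with $f^j$. Abort as before.

By reflection symmetry, $y\in\cT=\spn(x,v_1,\dots,v_j)$. By (C1), very likely $|\ip{v_i}z|\le\eta\|P_jz\|$ for all $z\in\cT$ and $i>j$. The vector $x-y$ is a convex combination of active vectors $v_i$ and one active vector $\sqrt n\,z$. If the latter has positive weight, then $z\in\cT$, so $z$ is feasible in the definition of $w_n$. Thus $h_j(y)+\ip{x-y}{\cdot-y}$ is a minorant of $h_n$.

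Also $h_n(y)\le h_j(y)$. Indeed, $w_n\le w_j$, and for $i>j$ we have $\ip{v_i}y-i\le\eta\|P_jy\|-j-1$. This is at most $-j-\frac12\le h_j(y)$ if $\eta\|P_jy\|\le\frac12$, and at most $\sqrt n\|P_jy\|-2n\le h_j(y)$ otherwise. So $y$ is also the inner minimizer for $f^n(x)$, and the simulated answer is correct.

\emph{The time.} Let $s=\lceil4n^{1/3}\rceil$, and suppose a query $x$ raises the counter from $J=j+s$. Then $\|P_Jy\|\le2\sqrt n$, and $\ip{v_i}y<-(J-i+\frac12)$ for $i\le J$. Since $h_J$ is $\sqrt n$-Lipschitz, $\|x-y\|\le\sqrt n$. So the component of $x$ in $\spn(v_{j+1},\dots,v_J)$ has norm at least
\[
s^{3/2}/2-\sqrt n\ge3\sqrt n\ge\|P_Jx\| .
\]
It therefore carries more than half of the norm of $P_jx$. By (C2), a point determined by $v_1,\dots,v_j$ has this property with probability at most $e^{-c_0d}$.

The messages up to the downlink of round $r_j$ are determined by $v_1,\dots,v_j$. Without LT, all queries made within a further cost $c_2d$ lie in a set of at most $MN5^{c_2d}$ points determined by these messages. So very likely every $s+1$ consecutive increments cost more than $c_2d$. A budget $B=\Omega(dn/s)=\Omega(d\kappa^{1/3})$ then leaves the counter at most $n/2$. The calculation of Section \ref{sec:end}, with $-v$ in place of $v$, gives \eqref{eq:goal}. \qed

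\end{document}
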